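\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\rP}{\mathrm{P}}
\newcommand{\rN}{\mathrm{N}}
\newcommand{\rU}{\mathrm{U}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\Ah}{\widehat{A}}
\newcommand{\Wh}{\widehat{W}}
\newcommand{\Eh}{\widehat{\mathrm{E}}}
\newcommand{\Zt}{\widetilde{Z}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Exact Minimax Variance of AUC Estimation\\
from Positive, Negative, and Unlabeled Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
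\maketitle

\begin{abstract}
Unlabeled data can reduce the variance of an estimate of the area under the
ROC curve (AUC), and the reduction available at a given distribution is well
understood. However, it may be zero, which leaves open how much unlabeled data
improve the accuracy that can be \emph{guaranteed} without distributional
assumptions. In this paper, we determine this guarantee. With $n$ labels
allocated according to a known class-prior $\theta\le1/2$, the classical
worst-case variance is $1/(4\theta n)$. We show that any fixed positive
proportion of unlabeled data improves the constant, and we obtain the minimax
constant in closed form whenever that proportion is at least
$\min(8/9,5\theta/2)$. For balanced classes, the constant falls from $1/2$ to
$1/3$ and exhibits a phase transition: eight unlabeled samples per label are
as good as infinitely many, and no smaller ratio is. An optimal estimator then
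combines the two positive-unlabeled type estimators with a \emph{negative}
multiple of the supervised one. Finally, we prove that for a concave ROC curve,
unlabeled scores reduce the asymptotic variance by at most a factor of four,
and that four is sharp.
\end{abstract}

\section{Introduction}
The AUC of a decision function is usually estimated by the Mann--Whitney
statistic. Its worst-case variance has been known since \citet{vD}: it is
$1/(4m)$, where $m$ is the size of the smaller class sample
\citep[see also][]{BK}. This bound tells us how many labels to collect before
anything is known about the distribution.

Since labels are costly, it is natural to bring in unlabeled data.
\citet{SNS} rewrote the AUC risk in terms of positive and unlabeled (PU) data,
or negative and unlabeled (NU) data, and mixed one of these with the supervised
(PN) risk. The resulting PNU-AUC risk estimator is unbiased under every
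distribution, and they recommended it for cross-validation because it can have
a smaller variance. Since then, other unbiased combinations \citep{XL,XLHLZ}
and semiparametric efficiency bounds \citep{KWBN,XT} have been obtained.

On the other hand, these analyses express the gain through the unknown
distribution. They do not say what becomes of van Dantzig's bound. The question
is not settled by examining the old worst case, because the worst case moves.
The hardest distribution for the supervised estimator has deterministic labels,
so an unlabeled sample is asymptotically worth a labeled one there. If the
score is independent of the label, unlabeled samples are worth nothing. The
least favorable distribution must balance these two effects.

In this paper, we solve this minimax problem. We first reduce it to a
variational problem over Lipschitz functions on an interval. We then solve that
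problem through the equation of a damped oscillator, for every class-prior and
all but small amounts of unlabeled data. With unlimited unlabeled data,
van Dantzig's constant $1/(4\theta)$ is replaced by
\[
\frac{1+\theta-\frac43\sqrt{2\theta}}{4\theta(1-\theta)^2},
\]
which saves $44\%$ of the labels at $\theta=0.2$. The oscillator is critically
damped when there are eight unlabeled samples per label. For balanced classes,
we prove that the minimax constant stops decreasing at exactly this ratio, and
we determine the singularity at the transition. We also show that no choice of
the combination parameter makes the PNU estimator minimax in this case.
Finally, we turn from the worst case to the best case and find the largest
possible gain for concave ROC curves.

\section{Preliminary}
We begin with the estimation problem and the existing estimators, and then
introduce the coordinates used in our analysis.

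\subsection{Problem Setting}
Let $\bx\in\mathbb{R}^d$ be a covariate and $y\in\{\pm1\}$ its label. As in
the analysis of \citet{SNS}, the class-prior $\theta=p(y=+1)$ is known. By
exchanging the classes, we assume $0<\theta\le1/2$. We observe independent
i.i.d.\ samples of sizes $n_\rP$, $n_\rN$, and $n_\rU$ from the
class-conditional distributions $p_\rP$, $p_\rN$ and the marginal
$p_\rU=\theta p_\rP+(1-\theta)p_\rN$. The $n=n_\rP+n_\rN$ labels follow the
class-prior: $n_\rP=\lceil\theta n\rceil$, with $n$ even if $\theta=1/2$.
We allow $n_\rU=\infty$, meaning that $p_\rU$ is known. Put
\[
b:=1-2\theta,\qquad \kappa:=\theta(1-\theta),\qquad
r:=\frac{n_\rU}{n},\qquad \rho:=\frac{n}{n+n_\rU}.
\]

Fix a decision function $g$. For $S\in\{\rP,\rN,\rU\}$, let $F_S$ be the
distribution function of the score $g(\bx)$ under $p_S$, and let $\E_S$ and
$\Eh_S$ be the expectation and the sample average. Inside these, $F_S$ stands
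for $F_S(g(\bx))$. Expectations without a subscript are over $p(\bx,y)$.
Let $\cP$ be the set of all pairs $(p_\rP,p_\rN)$ for which $F_\rP$ and $F_\rN$
are continuous, and assume that it is nonempty.\footnote{Our upper bounds also
cover tied scores, counted as one half, since ties can be broken by attaching
an independent uniform variable to every sample.}
The AUC and its minimax risk over all estimators are
\[
A:=\E_\rP[F_\rN],\qquad
M(n,n_\rU):=\inf_{\Ah}\sup_{\cP}\E[(\Ah-A)^2].
\]
We write $\Delta:=A-1/2$.

Let $\Wh_{SS'}$ be the fraction of pairs from samples $S$ and $S'$ in which the
first member has the higher score. With the zero-one loss, the empirical PN-,
PU-, and NU-AUC risks of \citet{SNS} are one minus
\[
\Ah_{\rP\rN}:=\Wh_{\rP\rN},\qquad
\Ah_{\rP\rU}:=\frac{\Wh_{\rP\rU}-\theta/2}{1-\theta},\qquad
\Ah_{\rN\rU}:=\frac{\Wh_{\rU\rN}-(1-\theta)/2}{\theta}.
\]
All three are unbiased. The PNU estimator $\Ah^\eta_{\mathrm{PNU}}$,
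$\eta\in[-1,1]$, gives weight $1-|\eta|$ to $\Ah_{\rP\rN}$ and weight $|\eta|$
to $\Ah_{\rP\rU}$ if $\eta\ge0$, or to $\Ah_{\rN\rU}$ if $\eta<0$.

We use the decomposition of \citet{H}:
\begin{equation}\label{eq:hoeff}
\Wh_{SS'}-\E[\Wh_{SS'}]
=(\Eh_S-\E_S)[F_{S'}]-(\Eh_{S'}-\E_{S'})[F_S]+R_{SS'}.
\end{equation}
The remainder has variance at most $1/(4n_Sn_{S'})$. It is uncorrelated with
functions of a single observation and with the remainders for the other two
pairs of samples.

\subsection{Rank Coordinates}
As a threshold $z$ runs over $[-\infty,\infty]$, the point
\begin{equation}\label{eq:curve}
u=2F_\rU(z)-1,\qquad Z=2(1-\theta)F_\rN(z)-2\theta F_\rP(z)-b
\end{equation}
traces an affine image of the ROC curve. It is the graph of a function in
\[
\cZ:=\{Z\colon[-1,1]\to\mathbb{R}\mid
Z\text{ is $1$-Lipschitz},\ Z(\pm1)=\pm b\}.
\]
Every $Z\in\cZ$ satisfies $|Z|\le1$. Setting $z=g(\bx)$ makes $u$ a uniform
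random variable on $[-1,1]$, with $\E[y\mid u]=-Z'(u)$. Conversely, every
$Z\in\cZ$ occurs in $\cP$: take a marginal with continuous $F_\rU$ and set
$\E[y\mid\bx]=-Z'(u)$. We write $\av{h}:=\frac12\int_{-1}^1h(u)\,du$.

For $c\in\mathbb{R}$, define
\begin{align}
\xi_c&:=y(u-c)+Z(u),\qquad
\chi_c:=\E[\xi_c\mid u]=Z-(u-c)Z',\notag\\
J_\rho(Z,c)&:=\E[\Var[\xi_c\mid u]]+\rho\Var[\chi_c]\notag\\
&\phantom{:}=(1-\rho)\av{(1-Z'^2)(u-c)^2}+\rho\Var[\xi_c],\label{eq:J}
\end{align}
and
\[
V_\rho(Z):=\frac{1}{16\kappa^2}\min_{c\in\mathbb{R}}J_\rho(Z,c),\qquad
V^*(\theta,\rho):=\sup_{Z\in\cZ}V_\rho(Z).
\]
Both are nondecreasing in $\rho$. The minimum is attained in $[-1,1]$, and
$V_1(Z)$ is the limit of $n\Var[\Ah_{\rP\rN}]$ (Appendix~\ref{app:J}).
In general, $V_\rho(Z)$ is the efficiency bound for estimators based on the
scores.

\section{Proposed Method}
In this section, we give a simple estimator for balanced classes and then an
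estimator for the general case.

\subsection{Balanced Classes}
For $\theta=1/2$, we propose
\begin{equation}\label{eq:star}
\Ah_\star:=\tfrac23\Ah_{\rP\rU}+\tfrac23\Ah_{\rN\rU}-\tfrac13\Ah_{\rP\rN}.
\end{equation}
It is unbiased and has no tuning parameter. It differs from the PNU estimator
in using the PU and NU terms together and in subtracting the supervised term.

\subsection{General Class-Prior}
Set aside $k=\lceil n^{4/5}\rceil$ labeled samples from each class as a pilot.
Substitute their empirical distribution functions, and the $\theta$-mixture of
these, in Eq.~\eqref{eq:curve}. This gives an estimated rank
$\widehat u(\bx)$ and, after joining consecutive points, a polygon
$\widehat Z\in\cZ$. Divide $[-1,1]$ into $K=\lceil n^{1/5}\rceil$ equal cells,
and let $\Zt\in\cZ$ interpolate $\widehat Z$ linearly between the cell
boundaries. Let $\tilde c\in[-1,1]$ minimize $J_\rho(\Zt,\cdot)$. The function
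$\tilde\chi:=\Zt-(u-\tilde c)\Zt'$ is constant on each cell and bounded by $3$.
From the remaining samples, we compute
\[
\Ah_{\mathrm{MM}}:=\Ah_{\rP\rN}+\frac{1-\rho}{4\kappa}
\big(\Eh_\rU-\theta\Eh_\rP-(1-\theta)\Eh_\rN\big)[\tilde\chi(\widehat u)],
\]
omitting the correction if $n_\rU=0$. Given the pilot, the correction has mean
zero, so $\Ah_{\mathrm{MM}}$ is unbiased.

\subsection{Discussion about Related Work}
\citet[Theorem~3]{SNS} studied the best combination parameter at a fixed
distribution. Their calculation takes the variance of the empirical PN risk to
be that of one pair divided by $n_\rP n_\rN$. This omits the covariances of
pairs sharing an observation, which are the leading terms in
Eq.~\eqref{eq:hoeff}, so we do not rely on it. \citet{XL} observed that
$\Wh_{\rP\rU}+\Wh_{\rU\rN}-1/2$ is unbiased for every class-prior, and mixed it
with $\Ah_{\rP\rN}$. Eq.~\eqref{eq:star} is their family extrapolated to the
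weight $-1/3$; this weight and its optimality are new. For losses on single
samples, \citet{HIK} minimized the variance over linear risk rewritings, again
at a fixed distribution.

Semi-supervised estimation of ROC quantities was studied by \citet{GC} and
\citet{ZWW}. The closest optimality results are those of \citet{ZBC} for
means, \citet{KWBN} for U-statistics, and \citet{XT} for the Mann--Whitney
probability with auxiliary covariates from each group. The form of
Eq.~\eqref{eq:J}, the control variate in $\Ah_{\mathrm{MM}}$, and the use of
the van Trees inequality come from this literature, and
Theorem~\ref{thm:reduce} adapts them uniformly to our sampling scheme. The
bounds in those papers are stated in terms of variance components of an
influence function. For the AUC, these components are tied together by the ROC
curve, and our contribution is to solve the resulting extremal problems. To our
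knowledge, this had been done only without unlabeled data \citep{vD,BK}.

\section{Theoretical Analyses}
We first determine the minimax constant, then study the phase transition for
balanced classes, and finally bound the gain for concave ROC curves.

\subsection{Minimax Variance}
The following theorem reduces the statistical problem to a variational one
(see Appendix~\ref{app:reduce} for the proof).

\begin{theorem}\label{thm:reduce}
There is $C$, depending only on $\theta$, such that for all $n\ge C$ and all
$0\le n_\rU\le\infty$,
\[
V^*(\theta,\rho)-Cn^{-1/3}\le nM(n,n_\rU)
\le n\sup_{\cP}\Var[\Ah_{\mathrm{MM}}]\le V^*(\theta,\rho)+Cn^{-1/5}.
\]
\end{theorem}

To evaluate $V^*$ for $\rho<1$, let $\beta$ solve
\begin{equation}\label{eq:osc}
\beta''+3\beta'+\frac{2}{1-\rho}\,\beta=0,\qquad \beta(0)=1,\quad\beta'(0)=0.
\end{equation}
With $\lambda:=2\rho/(1-\rho)=2/r$ and $\omega^2:=1/4-\lambda$, we have
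\[
\beta(t)=e^{-3t/2}\Big(\cosh\omega t+\frac{3\sinh\omega t}{2\omega}\Big),
\]
where $\omega$ may be imaginary and $\omega=0$ is read as a limit. The function
$\beta$ tends to zero, and it decreases until its first zero because
$(e^{3t}\beta')'<0$ there. Let $T$ be the first time at which $\beta(T)=b$, and
put $a:=e^{-T}$. There is no such time only when $b=0$ and $r\ge8$, in which
case we set $a=0$ and $\beta'(T)=0$. Our main result is as follows
(see Appendix~\ref{app:closed}).

\begin{theorem}\label{thm:closed}
If $1-\rho\ge\min(8/9,\,5\theta/2)$, then
\begin{equation}\label{eq:closed}
V^*(\theta,\rho)=\frac{1}{16\kappa^2}
\Big(\frac13-b^2+\frac23a^3-(1-\rho)\,b\,\beta'(T)\Big).
\end{equation}
The supremum is attained by the odd function $Z_*$ with $Z_*(u)=u$ on $[0,a]$
and $Z_*(u)=u\,\beta(\log(u/a))$ on $[a,1]$, or by $Z_*=0$ if $a=0$.
\end{theorem}

The condition holds for every class-prior if $n_\rU\ge8n$, for $\theta\le0.2$
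if $n_\rU\ge n$, and for $\theta\le0.1$ if $n_\rU\ge n/3$. Under the least
favorable distribution, the central fraction $a$ of the ranking is purely
negative, and the positives are mixed with negatives at both ends.

\begin{corollary}\label{cor:strict}
We have
\[
V^*(\theta,1)=\frac1{4\theta},\qquad
V^*(\theta,0)=\frac{1+\theta-\frac43\sqrt{2\theta}}{4\theta(1-\theta)^2}.
\]
Moreover, for every $\rho<1$,
\[
V^*(\theta,\rho)\le\rho V^*(\theta,1)+(1-\rho)V^*(\theta,0)<\frac1{4\theta}.
\]
\end{corollary}

Thus every positive proportion of unlabeled data strictly improves the
distribution-free guarantee, whatever the class-prior.

\subsection{Phase Transition for Balanced Classes}
One might expect the guarantee to keep improving as unlabeled data are added.
For balanced classes it does not (see Appendix~\ref{app:eight}).

\begin{theorem}\label{thm:eight}
Let $\theta=1/2$.
\begin{enumerate}
\item[(a)] If $8\le r\le\infty$, then $V^*(1/2,\rho)=1/3$. Moreover, for every
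even $n$,
\[
\sup_{\cP}\Var[\Ah_\star]\le\frac{1}{3n}+\frac{1}{3n^2}.
\]
\item[(b)] There are absolute constants $C_1,C_2>0$ such that, for $0\le r<8$,
\[
C_1e^{-6\pi\sqrt{r/(8-r)}}\le V^*(1/2,\rho)-\frac13
\le C_2e^{-6\pi\sqrt{r/(8-r)}}.
\]
\end{enumerate}
\end{theorem}

Hence, to first order and in the worst case, $8n$ unlabeled samples are worth
as much as exact knowledge of the marginal distribution, and no estimator
achieves this with a smaller ratio. The excess vanishes to infinite order as
$r\uparrow8$. In the proof, eight appears as twice the sharp constant in
Hardy's inequality.

The PNU family does not attain the constant $1/3$, even if its parameter is
chosen with knowledge of the distribution.

\begin{proposition}\label{prop:pnu}
Let $\theta=1/2$. For every even $n$ and every $1\le n_\rU\le\infty$,
\[
\inf_\eta\sup_{\cP}\,n\Var[\Ah^\eta_{\mathrm{PNU}}]\ge\frac12,
\qquad
\sup_{\cP}\inf_\eta\,n\Var[\Ah^\eta_{\mathrm{PNU}}]>\frac25.
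\]
\end{proposition}

\subsection{Limit of Variance Reduction}
At an individual distribution, the gain can be unbounded: deterministic labels
give $V_0(Z)=0$, even when $V_1(Z)=1/(4\theta)$. This cannot happen if the ROC
curve is concave, that is, if $p(y=+1\mid u)$ is nondecreasing. Calibrated
scores and Bayes-optimal scores have this property
(see Appendix~\ref{app:four} for the proof of the theorem).

\begin{theorem}\label{thm:four}
If the ROC curve is concave, then
\[
V_\rho(Z)\ge\frac{1+3\rho}{4}\,V_1(Z).
\]
For every $\theta$ and $\rho$, the factor $(1+3\rho)/4$ is the best possible.
\end{theorem}

Every estimator that is unbiased on $\cP$ and uses the covariates only through
their scores has $n\Var\ge V_\rho(Z)-o(1)$, and $\Ah_{\mathrm{MM}}$ attains
this value (Appendix~\ref{app:reduce}). For a concave ROC curve, such
estimators, including every PNU estimator, can therefore at best halve the
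asymptotic standard error.

\section{Practical Implications}
Both proposed estimators can be computed by sorting the scores. In
cross-validation, we need the difference of the AUCs of two decision functions.
Applying $\Ah_{\mathrm{MM}}$ to each gives mean squared error at most
$(4V^*+o(1))/n$ by the triangle inequality. The pair $(g,-g)$ shows that no
smaller constant holds for all pairs.

Table~\ref{tab} evaluates Eq.~\eqref{eq:closed}. Each entry is the asymptotic
fraction of the supervised label budget that yields the same worst-case
accuracy. For imbalanced classes too, little remains to be gained beyond $r=8$.

\begin{table}[h]
\centering
\caption{The ratio $V^*(\theta,\rho)/V^*(\theta,1)$. A dash marks a case
outside the condition of Theorem~\ref{thm:closed}.}
\label{tab}
\begin{tabular}{lccccc}
\toprule
$\theta$ & 0.05 & 0.1 & 0.2 & 0.3 & 0.5\\
\midrule
$r=1$      & 0.780 & 0.723 & 0.665 & --    & --\\
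$r=8$      & 0.711 & 0.639 & 0.574 & 0.557 & 0.667\\
$r=\infty$ & 0.696 & 0.622 & 0.557 & 0.545 & 0.667\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions}
We found the semi-supervised counterpart of van Dantzig's bound. Unlabeled data
always lower the minimax constant of AUC estimation, and for balanced classes
the improvement ends at exactly eight unlabeled samples per label. For concave
ROC curves, the largest possible gain is a factor of four. When
$1-\rho<\min(8/9,5\theta/2)$, we have a variational formula and bounds, but no
closed form. Our results concern the evaluation of given decision functions
with a known class-prior and proportional labeling; they do not address
training with surrogate losses.

\appendix

\section{Properties of the Variance Functional}\label{app:J}
By Eq.~\eqref{eq:curve},
\begin{equation}\label{eq:xi}
\xi_0=\begin{cases}
4(1-\theta)F_\rN-1-b & (y=+1),\\
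-4\theta F_\rP+1-b & (y=-1).
\end{cases}
\end{equation}

\begin{lemma}
For $Z\in\cZ$, the function $J_\rho(Z,\cdot)$ has a global minimizer in
$[-1,1]$, which can be taken to be $0$ if $Z$ is odd. Moreover,
\begin{align}
V_1(Z)&=\Var_\rP[F_\rN]/\theta+\Var_\rN[F_\rP]/(1-\theta),\label{eq:V1}\\
\Var[\xi_c]&=16\kappa^2V_1(Z)+4\kappa(c-2b\Delta)^2,\label{eq:varxi}\\
J_\rho(Z,0)&=\tfrac13-\rho b^2+2\rho\av{Z^2}-4\rho\av{Z}^2
-(1-\rho)\av{u^2Z'^2}.\label{eq:quad}
\end{align}
\end{lemma}
\begin{proof}
Split $\Var[\xi_c]$ by conditioning on $y$. By Eq.~\eqref{eq:xi}, the
within-class part is $16\kappa^2$ times the right side of Eq.~\eqref{eq:V1}.
Since $\E_\rP[F_\rN]=A$ and $\E_\rN[F_\rP]=1-A$, the two class means differ by
$4b\Delta-2c$. This proves Eqs.~\eqref{eq:V1} and~\eqref{eq:varxi}.

Both terms in the last expression of Eq.~\eqref{eq:J} are convex in $c$ and
have a minimizer in $[-1,1]$, hence so does their sum. If $Z$ is odd, then
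$Z'$ is even and $\chi_c(-u)=-\chi_{-c}(u)$, so $J_\rho(Z,\cdot)$ is even.

Finally, integration by parts gives $\av{uZ'}=-\av{Z}$ and
$2\av{uZZ'}=b^2-\av{Z^2}$. Thus $\av{\chi_0}=2\av{Z}$ and
$\av{\chi_0^2}=2\av{Z^2}+\av{u^2Z'^2}-b^2$. Substituting these in
$J_\rho(Z,0)=\frac13-\av{u^2Z'^2}+\rho\Var[\chi_0]$ proves
Eq.~\eqref{eq:quad}.
\end{proof}

\section{Proof of the Reduction}\label{app:reduce}
Here we prove Theorem~\ref{thm:reduce}. Implied constants depend only on
$\theta$.

\paragraph{Upper bound.}
For a bounded function $\chi$ of the score, put
\[
Q(Z,\chi):=\E\big[\Var[\xi_0-(1-\rho)\chi\mid y]\big]
+\rho(1-\rho)\Var[\chi].
\]
Condition on the pilot, and take $\chi=\tilde\chi(\widehat u)$. By
Eqs.~\eqref{eq:hoeff} and~\eqref{eq:xi}, $4\kappa\Ah_{\mathrm{MM}}$ equals, up
to an additive constant,
\[
\big(\theta\Eh_\rP+(1-\theta)\Eh_\rN\big)[\xi_0-(1-\rho)\chi]
+(1-\rho)\Eh_\rU[\chi]+4\kappa R_{\rP\rN}.
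\]
Since $(1-\rho)^2n/n_\rU=\rho(1-\rho)$, we obtain
\begin{equation}\label{eq:cond}
16\kappa^2n\Var[\Ah_{\mathrm{MM}}\mid\text{pilot}]
=Q(Z,\tilde\chi(\widehat u))+\cO(k/n).
\end{equation}

Let $\varepsilon$ be the larger uniform error of the two pilot distribution
functions. The Dvoretzky--Kiefer--Wolfowitz inequality gives
$\E[\varepsilon]=\cO(k^{-1/2})$. From Eq.~\eqref{eq:curve} and the Lipschitz
property,
\[
|\widehat u-u|\le2\varepsilon,\qquad
\|\widehat Z-Z\|_\infty\le4\varepsilon,\qquad
\|\Zt-Z\|_\infty\le4\varepsilon+2/K.
\]
We compare $Q(Z,\tilde\chi(\widehat u))$ with $Q(\Zt,\tilde\chi(u))$ in three
steps.

First, $\widehat u$ and $u$ lie in different cells with probability at most
$2K\varepsilon$. Replacing $\widehat u$ by $u$ therefore costs
$\cO(K\varepsilon)$.

Second, replace $\xi_0$ in both expressions by $y\bar u+\Zt(\bar u)$, where
$\bar u$ is the midpoint of the cell of $u$. This costs
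$\cO(\varepsilon+1/K)$. The two expressions now involve the same bounded
functions of the cell and the label.

Third, the probability that $u\in[u_1,u_2]$ and $y=\pm1$ is
$\{u_2-u_1\mp(Z(u_2)-Z(u_1))\}/4$. Since $\Zt=\widehat Z$ at the cell
boundaries, the joint laws of the cell and the label under $Z$ and $\Zt$ differ
by $\cO(K\varepsilon)$ in total variation, and both have class-prior $\theta$.
Consequently,
\[
Q(Z,\tilde\chi(\widehat u))=Q(\Zt,\tilde\chi(u))+\cO(1/K+K\varepsilon).
\]

Under $\Zt$, we have $\tilde\chi=\chi_{\tilde c}$, and conditional variances
given $y$ do not depend on $c$. Hence
\[
Q(\Zt,\tilde\chi)\le\Var[\xi_{\tilde c}-(1-\rho)\chi_{\tilde c}]
+\rho(1-\rho)\Var[\chi_{\tilde c}]=J_\rho(\Zt,\tilde c).
\]
The estimator is conditionally unbiased, so averaging Eq.~\eqref{eq:cond} gives
\begin{equation}\label{eq:upper}
n\Var[\Ah_{\mathrm{MM}}]\le\E[V_\rho(\Zt)]+\cO(n^{-1/5})
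\le V^*(\theta,\rho)+\cO(n^{-1/5}).
\end{equation}

\paragraph{Lower bound.}
Fix $Z\in\cZ$ and realize it with $\E[y\mid\bx]=-Z'(u)$. Let $c\in[-1,1]$ be a
global minimizer of $J_\rho(Z,\cdot)$, with value $J$, and put
\[
s:=\xi_c-\chi_c+\rho(\chi_c-\av{\chi_c}),\qquad |s|\le10.
\]
For every bounded $h(u,y)$,
\[
\E[sh]=\E[\Cov[\xi_c,h\mid u]]+\rho\Cov[\chi_c,\E[h\mid u]].
\]
Therefore $\E[s]=0$, $\E[sy]=-\frac12\partial_cJ_\rho(Z,c)=0$, and
$\E[s\xi_c]=J$. The first two identities show that
$p_t(\bx,y):=(1+ts)p(\bx,y)$, $|t|<1/10$, is a distribution with class-prior
$\theta$. Its AUC $A(t)$ is a polynomial of degree at most two, and by
Eq.~\eqref{eq:xi},
\[
A'(0)=\E_\rP[sF_\rN]-\E_\rN[sF_\rP]=\E[s\xi_c]/(4\kappa)=J/(4\kappa).
\]
Its marginal is $\{1+t\rho(\chi_c-\av{\chi_c})\}p_\rU$, which does not depend
on $t$ when $n_\rU=\infty$. For finite $n_\rU$, we have
$n_\rU\rho^2=n\rho(1-\rho)$. In either case, the Fisher information of all the
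data satisfies
\[
I(t)\le\frac{n\E[s^2]+n\rho(1-\rho)\Var[\chi_c]+\cO(1)}{1-10|t|}
=\frac{nJ+\cO(1)}{1-10|t|}.
\]
Give $t$ the prior density $\tau^{-1}\cos^2(\pi t/(2\tau))$ on $[-\tau,\tau]$,
with $\tau=n^{-1/3}$. The van Trees inequality \citep{GL} bounds the Bayes risk
of any estimator from below by $(\E[A'(t)])^2/(\E[I(t)]+\pi^2/\tau^2)$.
Since $A'$ is affine and the prior is symmetric,
\[
16\kappa^2nM(n,n_\rU)\ge\frac{J^2}{J+\cO(n^{-1/3})}\ge J-\cO(n^{-1/3}).
\]
Taking the supremum over $Z$ completes the proof. \qed

\paragraph{Pointwise statements.}
For estimators based only on scores, the same submodel applies at every
distribution in $\cP$. If the estimator is unbiased, the Cram\'er--Rao
inequality at $t=0$ gives $n\Var\ge V_\rho(Z)-\cO(1/n)$. Conversely, $\Zt'$
differs by $\cO(K\varepsilon)$ from the cell averages of $Z'$, which converge
to $Z'$ in $L^2$. Thus $\E[V_\rho(\Zt)]=V_\rho(Z)+o(1)$ for fixed $Z$, and
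Eq.~\eqref{eq:upper} shows that $\Ah_{\mathrm{MM}}$ attains the bound.

\section{Proof of the Closed Form}\label{app:closed}
We use the classical Picone identity. If $w>0$ on $(0,1)$ and
$(Gw')'=-\lambda w$, then, for Lipschitz $h$,
\begin{equation}\label{eq:picone}
Gh'^2-\lambda h^2=G\Big(h'-\frac{w'}{w}h\Big)^2
+\Big(\frac{Gw'h^2}{w}\Big)'\quad\text{a.e.}
\end{equation}
We first check that the candidate $Z_*$ is admissible.

\begin{lemma}\label{lem:adm}
If $\rho\le1/2$ or $a\ge\rho$, then $Z_*\in\cZ$.
If $1-\rho\ge5\theta/2$, then $a\ge\rho$.
\end{lemma}
\begin{proof}
If $a=0$, then $b=0$ and there is nothing to prove. Otherwise, $Z_*$ is
continuously differentiable, $Z_*(1)=b$, and $bu\le Z_*(u)\le u$ on $[0,1]$.
Since $2/(1-\rho)=2+\lambda$, Eq.~\eqref{eq:osc} gives
$(u^2Z_*')'=-\lambda Z_*$ on $[a,1]$. Hence
\begin{equation}\label{eq:int}
u^2Z_*'(u)=a^2-\lambda\int_a^uZ_*(v)\,dv.
\end{equation}
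The right side lies between $(a^2-\rho u^2)/(1-\rho)$ and $a^2$. Therefore
$|Z_*'|\le1$ provided that $a^2\ge(2\rho-1)u^2$. This holds if $\rho\le1/2$,
and also if $a\ge\rho$, because $\rho^2\ge2\rho-1$.

Next, divide Eq.~\eqref{eq:int} by $u^2$ and integrate over $[a,1]$:
\[
b=1-(1-a)^2-\lambda\int_a^1\frac{Z_*(v)}{v}(1-v)\,dv
\le1-(1-a)^2\Big(1+\frac{\lambda b}{2}\Big).
\]
That is, $(1-a)^2\le2\theta(1-\rho)/(1-2\theta\rho)$. If
$2\theta\le\frac45(1-\rho)$, then $2\theta\rho\le1/5$, and so
$(1-a)^2\le(1-\rho)^2$.
\end{proof}

The next lemma completes the square around $Z_*$. Define
\[
G(u):=\frac{\max(u^2,a^2)-\rho u^2}{1-\rho},\qquad
B(h):=\av{Gh'^2}-\lambda\av{h^2}+2\lambda\av{h}^2,
\]
and let $J_*$ be the expression in parentheses in Eq.~\eqref{eq:closed}.

\begin{lemma}\label{lem:square}
For $\rho<1$ and every $Z\in\cZ$,
\[
J_\rho(Z,0)=J_*-\av{(a^2-u^2)_+(1-Z'^2)}-(1-\rho)B(Z-Z_*).
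\]
In particular, $V_\rho(Z_*)=J_*/(16\kappa^2)$ whenever $Z_*\in\cZ$.
\end{lemma}
\begin{proof}
Since $\av{(a^2-u^2)_+}=2a^3/3$, Eq.~\eqref{eq:quad} can be written as
\[
J_\rho(Z,0)=\tfrac13-\rho b^2+\tfrac23a^3
-\av{(a^2-u^2)_+(1-Z'^2)}-(1-\rho)B(Z).
\]
The function $GZ_*'$ is continuous and satisfies $(GZ_*')'=-\lambda Z_*$.
Indeed, for $|u|<a$ we have $Z_*'=1$ and $G'=-\lambda u$, while for $|u|>a$ we
have $G=u^2$. Also $\av{Z_*}=0$. Integration by parts therefore gives
$B(Z_*+h)=B(Z_*)+B(h)$ whenever $h(\pm1)=0$, and
\[
B(Z_*)=bZ_*'(1)=b(b+\beta'(T)).
\]
This proves the identity. The last claim follows because $Z_*$ is odd and
$Z_*'=1$ on $(-a,a)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:closed}]
By Lemmas~\ref{lem:adm} and~\ref{lem:square}, it suffices to show $B(h)\ge0$
for every Lipschitz $h$ with $h(\pm1)=0$.

Suppose that $1-\rho\ge8/9$, that is, $\lambda\le1/4$. The identity
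$\av{h^2}=-2\av{uhh'}$ and the Cauchy--Schwarz inequality give Hardy's
inequality $\av{h^2}\le4\av{u^2h'^2}$. Since $G\ge u^2$, we obtain $B(h)\ge0$.

Suppose instead that $1-\rho\ge5\theta/2$. Then $a\ge\rho$ and $a,b>0$. Since
$G$ is even, $B(h)$ is the sum of its values at the odd and even parts of $h$,
and we treat these separately.

If $h$ is odd, integrate Eq.~\eqref{eq:picone} over $(0,1)$ with $w=Z_*$. The
boundary terms vanish, because $h(u)=\cO(u)$ and $Z_*(u)=u$ near zero, and
$h(1)=0<Z_*(1)$. Hence $B(h)\ge0$.

If $h$ is even, the Cauchy--Schwarz inequality gives
\begin{align*}
\av{h^2}-\av{h}^2&=\iint_{0<s<t<1}(h(t)-h(s))^2\,ds\,dt\\
&\le\iint_{0<s<t<1}(t-s)\int_s^th'(u)^2\,du\,ds\,dt
=\frac12\int_0^1u(1-u)h'(u)^2\,du.
\end{align*}
On $[0,1]$ we have $\max(u^2,a^2)\ge au\ge\rho u$, and so
$G\ge\lambda u(1-u)/2$. Hence $B(h)\ge0$ in this case too.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:strict}]
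Eq.~\eqref{eq:hoeff} for a single pair gives
$\Var_\rP[F_\rN]+\Var_\rN[F_\rP]\le A(1-A)$. Thus
$V_1(Z)\le(1/4-\Delta^2)/\theta$. The value $1/(4\theta)$ is attained when half
of the positive mass lies below all negatives and half lies above them.

For $\rho=0$, we have $\beta(t)=2e^{-t}-e^{-2t}$, so $a=1-\sqrt{2\theta}$ and
\[
J_*=\frac{1-4a^3+3a^4}{3}=4\theta\Big(1+\theta-\frac43\sqrt{2\theta}\Big).
\]
The inequality $V^*(\theta,0)<1/(4\theta)$ is equivalent to
$\sqrt\theta(3-\theta)<4\sqrt2/3$. Its left side is increasing on $(0,1/2]$,
and it holds at $\theta=1/2$.

Finally, Eq.~\eqref{eq:varxi} and $b^2\le1-\theta$ give
\[
\frac{J_1(Z,0)}{16\kappa^2}\le\frac{1/4-\Delta^2}{\theta}
+\frac{b^2\Delta^2}{\kappa}\le\frac1{4\theta}.
\]
The preceding proof gives $J_0(Z,0)\le16\kappa^2V^*(\theta,0)$. Since
$J_\rho(Z,0)$ is affine in $\rho$, the claim follows.
\end{proof}

\section{Proof of the Phase Transition}\label{app:eight}
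Let $\theta=1/2$. Then $b=0$, $16\kappa^2=1$, $F_\rN=(1+u+Z)/2$, and
$F_\rP=(1+u-Z)/2$. By Eq.~\eqref{eq:hoeff}, the linear part of
$(1-\alpha-\alpha')\Ah_{\rP\rN}+\alpha\Ah_{\rP\rU}+\alpha'\Ah_{\rN\rU}$ has
variance $\Lambda/n$, where
\begin{align}
\Lambda={}&2\Var_\rP[(1-\alpha')F_\rN+\alpha F_\rP]
+2\Var_\rN[(1-\alpha)F_\rP+\alpha'F_\rN]\notag\\
&+\frac4r\Var_\rU[\alpha'F_\rN-\alpha F_\rP].\label{eq:lin}
\end{align}

\begin{proof}[Proof of Theorem~\ref{thm:eight}(a)]
The value $1/3$ is the case $a=b=0$ of Theorem~\ref{thm:closed}. For
$\alpha=\alpha'=2/3$, Eq.~\eqref{eq:lin} becomes
\[
\Lambda=\E[\Var[yu-Z/3\mid y]]+\frac{16}{9r}\Var[Z].
\]
We have $\E[Z\mid y]=\E[yu\mid y]=\Delta$ and
$\E[yuZ]=-\av{uZZ'}=\av{Z^2}/2$. Therefore
\[
\Lambda=\frac13-\frac23\Delta^2-\frac29\Big(1-\frac8r\Big)\Var[Z]\le\frac13.
\]
The remainder is $\frac43R_{\rP\rU}+\frac43R_{\rU\rN}-\frac13R_{\rP\rN}$.
Its variance is at most $16/(9nn_\rU)+1/(9n^2)\le1/(3n^2)$.
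\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eight}(b)]
The case $r=0$ follows from Corollary~\ref{cor:strict}. For $r>0$, put
$\mu:=\sqrt{\lambda-1/4}$, so that $3\pi/\mu=6\pi\sqrt{r/(8-r)}$.

For the lower bound, let $1\le r<8$. Then $\rho\le1/2$, so
Lemmas~\ref{lem:adm} and~\ref{lem:square} give $V^*\ge1/3+2a^3/3$. Since
$\beta(\pi/\mu)<0$, we have $a>e^{-\pi/\mu}$, as required. The case $r<1$
follows from the case $r=1$ by monotonicity in $\rho$.

For the upper bound, we may assume $1/4<\lambda\le1/3$, since otherwise $\mu$
is bounded away from zero and $V^*\le1/2$ suffices. In this range,
$\gamma:=1/2-\sqrt\lambda\tan\sqrt\lambda\ge1/9$. The first positive zero of
$v(t):=\cos\mu t+(\gamma/\mu)\sin\mu t$ is
\[
L=\frac{\pi-\arctan(\mu/\gamma)}{\mu}\ge\frac\pi\mu-9.
\]
Put $\delta:=e^{-L}$, $G_\delta(u):=\max(u^2,\delta^2)$, and
\[
w(u):=\begin{cases}
\cos(\sqrt\lambda\,u/\delta)/\cos\sqrt\lambda & (0\le u\le\delta),\\
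(u/\delta)^{-1/2}\,v(\log(u/\delta)) & (\delta\le u\le1).
\end{cases}
\]
The choice of $\gamma$ makes $w$ continuously differentiable. It solves
$(G_\delta w')'=-\lambda w$, is positive on $[0,1)$, satisfies $w'(0)=0$, and
has a simple zero at $1$. Integrate Eq.~\eqref{eq:picone} with $h(u)=Z(u)$ and
with $h(u)=Z(-u)$. The boundary terms vanish because $Z$ is Lipschitz and
$Z(\pm1)=0$. Hence $\lambda\av{Z^2}\le\av{G_\delta Z'^2}$ for all $Z\in\cZ$.
By Eq.~\eqref{eq:quad} and $|Z'|\le1$,
\[
J_\rho(Z,0)-\frac13\le(1-\rho)\av{(G_\delta-u^2)Z'^2}
\le\frac23\delta^3\le\frac23e^{27}e^{-3\pi/\mu}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pnu}]
For $\eta\ge0$, Eq.~\eqref{eq:lin} with $(\alpha,\alpha')=(\eta,0)$ gives
\[
\frac n2\Var[\Ah^\eta_{\mathrm{PNU}}]\ge
\Var_\rP[F_\rN]+2\eta\Cov_\rP[F_\rN,F_\rP]+\frac{\eta^2}{12}
+(1-\eta)^2\Var_\rN[F_\rP].
\]
For $\eta<0$, the same holds with $|\eta|$ and the classes exchanged. The
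covariance is nonnegative because both functions are nondecreasing, and the
first term can equal $1/4$. This proves the first claim.

For the second, let the scores lie in four consecutive blocks carrying, in
increasing order, $1/4$ of $p_\rN$, $3/4$ of $p_\rP$, $3/4$ of $p_\rN$, and
$1/4$ of $p_\rP$. Both variances then equal $27/256$, and the covariance equals
$9/128$ in either class. Minimizing the quadratic gives, for every $\eta$,
\[
n\Var[\Ah^\eta_{\mathrm{PNU}}]\ge
\frac{27}{64}-\frac{2(9/256)^2}{27/256+1/12}>0.408.\qedhere
\]
\end{proof}

\section{Proof of the Limit of Variance Reduction}\label{app:four}
\begin{proof}[Proof of Theorem~\ref{thm:four}]
Eq.~\eqref{eq:J} implies $V_\rho\ge(1-\rho)V_0+\rho V_1$, so it suffices to
prove $V_1\le4V_0$. Use the coordinate $t=(1+u)/2\in[0,1]$, and put
$q(t):=p(y=+1\mid t)$ and $m:=q(1-q)$. Then
\[
\kappa^2V_0(Z)=\min_c\int_0^1m(t)(t-c)^2\,dt.
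\]
In Eq.~\eqref{eq:V1}, bound the two variances by $\E_\rP[(1-F_\rN)^2]$ and
$\E_\rN[F_\rP^2]$. This gives
\begin{align}
\kappa^2V_1(Z)&\le\int_0^1\Big\{q(t)\Big(\int_t^1(1-q)\Big)^2
+(1-q(t))\Big(\int_0^tq\Big)^2\Big\}\,dt\label{eq:second}\\
&=2\iiint_{s<v<t}q(s)\{(1-q(v))+q(v)\}(1-q(t))\,ds\,dv\,dt\notag\\
&=2\iint_{s<t}q(s)(1-q(t))(t-s)\,ds\,dt.\notag
\end{align}
Since $q$ is nondecreasing, $q(s)(1-q(t))\le\min(m(s),m(t))$ for $s<t$, and
each level set $I_h:=\{m>h\}$ is an interval. Every interval $I$ satisfies
\[
\iint_{I\times I}|t-s|\,ds\,dt=\frac{|I|^3}{3}\le4\int_I(t-c)^2\,dt
\]
for all $c$. Therefore
\[
\kappa^2V_1(Z)\le\int_0^\infty\iint_{I_h\times I_h}|t-s|\,ds\,dt\,dh
\le4\int_0^1m(t)(t-c)^2\,dt,
\]
which proves the inequality.

For sharpness, let $q=1/2$ on an interval of small length $\ell$ centered at
$1-\theta$, with $q=0$ below it and $q=1$ above it. The class-prior is
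$\theta$, $1-A=\ell^2/(8\kappa)$, and $\kappa^2V_0=\ell^3/48$. The slack in
Eq.~\eqref{eq:second} is $\kappa(1-A)^2$, so
$\kappa^2V_1=\ell^3/12-\cO(\ell^4)$. In the coordinate $u$, the interval is
centered at $b$, and $b-2b\Delta=\cO(\ell^2)$. Taking $c=b$ in
Eqs.~\eqref{eq:J} and~\eqref{eq:varxi} gives
\[
V_\rho\le(1-\rho)V_0+\rho V_1+\cO(\ell^4).
\]
Hence $V_\rho/V_1\to(1+3\rho)/4$ as $\ell\to0$.
\end{proof}

\end{document}
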